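# OPTIMAL NONLINEAR CONJUGATE GRADIENT RECURRENCES WITH THREE OR MORE TERMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Three-term and multi-term conjugate gradient methods enlarge the search subspace of the classical method. We ask when this lets them produce the optimal iterates, which minimize the objective function over the span of all gradients computed so far. Let $f$ be real analytic on an open convex set, with positive definite Hessians and compact level sets. Suppose that the Hessian $H$ at the minimizer $x^*$ has more than $12m^2$ distinct eigenvalues. The search direction may combine the current gradient, with arbitrary coefficients, either with the last step and the last $m$ gradient differences, or with the last $m$ steps. We prove that such a recurrence can be optimal for a set of starting points of positive measure if and only if $x-x^*\in\operatorname{span}\{\nabla f(x),H^{-1}\nabla f(x)\}$ for all $x$. In that case two terms already suffice, from every starting point. The conclusion fails as soon as two steps and one gradient difference are kept together.

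**Keywords.** subspace minimization; three-term conjugate gradient method; optimal recurrence; Faber–Manteuffel theorem; unconstrained optimization.

**AMS subject classifications.** 65K05; 90C06; 90C30.

## 1. Introduction

We study the problem

$$\min f(x),\qquad x\in\mathbb R^n, \tag{1.1}$$

when $n$ is so large that only a few vectors can be stored. Write $g_k=g(x_k)=\nabla f(x_k)$, $s_k=x_{k+1}-x_k$ and $y_k=g_{k+1}-g_k$. Conjugate gradient methods and their multi-term variants take the form

$$x_{k+1}=x_k+\alpha_kd_k,\qquad d_k\in S_k=\operatorname{span}\{g_k,\ s_{k-1},\dots,s_{k-m_s},\ y_{k-1},\dots,y_{k-m_y}\}, \tag{1.2}$$

where vectors with negative indices are omitted. We call $(m_s,m_y)$ the *window*.

The window $(1,0)$ gives the classical two-term methods [12] and the subspaces of Miele and Cantrell [15] and of Yuan and Stoer [17]. Many larger windows have been proposed. For example, Cragg and Levy [6] used $(m,0)$, and Yang, Chen and Lu [16] used $(2,0)$. Andrei [1] and Chen and Yang [5] minimized quadratic models in the subspace given by $(1,1)$.

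The best point that the available gradients can supply is

$$x_{k+1}=\operatorname{argmin}\{f(x):\ x\in x_0+\operatorname{span}\{g_0,\dots,g_k\}\}. \tag{1.3}$$

This iteration terminates within $n$ steps and has the optimal worst-case rate on smooth convex functions [8], but it stores every gradient. For quadratics the window $(1,0)$ reproduces it. The natural question behind the larger subspaces is whether they reproduce it on more functions.

For linear systems, Faber and Manteuffel [9] characterized the matrices that admit optimal recurrences of any given length. They showed that longer recurrences add almost no matrices. For nonlinear problems, the published results that we know concern particular model functions. Boland, Kamgnia and Kowalik [3] treated nonlinear scalings of a quadratic. Finitely terminating methods for the conic functions of Davidon [7] and their extensions were given by Gourgeon and Nocedal [11] and by Lukšan [14]. Recently, Kuruzov, Dorofeev and Gasnikov [13] proved that exact minimization over a bounded window is not accelerated in the worst case. These results do not identify the functions on which a given window is optimal.

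Motivated by [5], we identify them for the windows $(1,m)$ and $(m,0)$, for every $m$. We assume that $f$ is analytic, with positive definite Hessians and compact level sets, and that $H=\nabla^2f(x^*)$ has more than $12m^2$ distinct eigenvalues. Theorem 3.1 then gives the following alternative. If

$$x-x^*\in\operatorname{span}\{g(x),\,H^{-1}g(x)\}\quad\text{for all }x, \tag{1.4}$$

then two terms reproduce (1.3) from every starting point. Otherwise, for almost every starting point, no choice of directions and step-lengths in either window reproduces it. The inner product is fixed throughout, and only the starting point varies.

The main difficulty is particular to recurrences with more than two terms. Near $x^*$, the additional terms can absorb certain nonlinearities up to an order that grows with $m$ (Remark 4.1). A first-order perturbation argument therefore cannot prove the theorem, and we have to find an obstruction at a higher order.

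Section 2 describes the optimal algorithm and proves that (1.4) is sufficient. Section 3 proves necessity. Section 4 shows that the conclusion fails for every window with $m_s\ge2$ and $m_y\ge1$. Section 5 concludes.

## 2. The optimal subspace algorithm

The following assumption is in force throughout.

**Assumption 2.1.** *The function $f$ is real analytic on an open convex set $\Omega\subset\mathbb R^n$, its Hessian is positive definite there, and $\{x\in\Omega:f(x)\le f(x_0)\}$ is compact for every $x_0\in\Omega$.*

This covers analytic strongly convex functions on $\mathbb R^n$. It also covers any analytic function on a suitable neighborhood of a nondegenerate local minimizer. We normalize $x^*=0$ and $f(0)=0$.

**Algorithm 2.1**

**Step 0.** Take $x_0\in\Omega$ and put $k:=0$.

**Step 1.** If $g_k=0$, stop.

**Step 2.** Obtain $x_{k+1}$ from (1.3), put $k:=k+1$, and return to Step 1.

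After termination we continue the sequence by $x_k=0$. The optimality conditions give

$$g_k^{\mathrm T}g_j=0\quad(j<k),\qquad g_k^{\mathrm T}x_j=c_k:=g_k^{\mathrm T}x_k\quad(j\le k). \tag{2.1}$$

In particular, $x_n=0$. We call a window *exact at $x_0$* if the iterates of Algorithm 2.1 satisfy $s_k\in S_k$ for all $k$.

**Remark 2.1.** Exactness means that some choice of the coefficients in (1.2) gives the optimal iterates. Equivalently, minimizing $f$ over $x_k+S_k$ gives them. The coefficients may depend on $f$ and $x_0$ in any way.

The sufficiency of (1.4) is a short computation. It resembles the argument of [3] and the derivation of recurrences for orthogonal rational functions [4].

**Lemma 2.1.** *If (1.4) holds on $\Omega$, then the window $(1,0)$ is exact at every $x_0\in\Omega$.*

*Proof.* Write $x_j=a_jH^{-1}g_j+b_jg_j$. For $j<l$, (2.1) gives

$$a_j\,g_j^{\mathrm T}x_l=a_ja_l\,g_j^{\mathrm T}H^{-1}g_l=a_l\,g_l^{\mathrm T}x_j=a_lc_l,$$

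and the outer equality also holds for $j=l$.

If $a_j=0$, then $x_{j+1}=0$ and $s_j=-b_jg_j$. We may therefore suppose that $g_k\ne0$ and that $a_0,\dots,a_k$ are nonzero. Expanding $s_k$ in the orthogonal vectors $g_0,\dots,g_k$, we get

$$s_k=(a_{k+1}c_{k+1}-a_kc_k)\sum_{j=0}^k\frac{g_j}{a_j\|g_j\|^2}.$$

For $k\ge1$ the same formula holds for $s_{k-1}\neq0$. Hence $s_k\in\operatorname{span}\{g_k,s_{k-1}\}$. ∎

From now on $m\geq1$, and we distinguish two cases.

**Case I.** The window is $(1,m)$, so $S_k=\operatorname{span}\{s_{k-1},g_k,\dots,g_{k-m}\}$.

**Case II.** The window is $(m,0)$, so $S_k=\operatorname{span}\{g_k,s_{k-1},\dots,s_{k-m}\}$.

**Lemma 2.2.** *Suppose that the window is exact on a set of positive measure. Let $K>m$, and let $x_0\in\Omega$ be any point for which $g_0,\dots,g_{K-1}$ are nonzero. Then there are numbers $v_0,\dots,v_m$, not all zero, such that*

$$\sum_{j=0}^m v_j\,g_j^{\mathrm T}x_k=0. \tag{2.2}$$

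*In Case I this holds for $m+1\le k\le K$, with $v_j=0$ for $j\ge2$. In Case II it holds for $1\le k\le K$.*

*Proof.* First let $x_0$ be any point at which the window is exact. In Case I, choose $(v_0,v_1)\ne0$ so that $v_0g_0+v_1g_1$ is orthogonal to $s_{m+1}$. By (2.1) and induction, it is orthogonal to $s_k$ for all $k\ge m+1$. In Case II, choose a nontrivial combination of $g_0,\dots,g_m$ orthogonal to $s_1,\dots,s_m$. It is then orthogonal to $s_k$ for all $k\ge1$. Since $x_k=-\sum_{l\ge k}s_l$, (2.2) follows.

The assertion says that certain minors of the matrix $[g_j^{\mathrm T}x_k]$ vanish. We extend it to the given $x_0$ by analytic continuation. By Fubini's theorem, some line through $x_0$ meets the set of exactness in a set of positive length. Parametrize the part of this line in $\Omega$ by $\vartheta$.

We claim that there are analytic families of subspaces $\mathcal K_k(\vartheta)$ and minimizers $x_k(\vartheta)$ over $x_0(\vartheta)+\mathcal K_k(\vartheta)$ that agree with Algorithm 2.1 outside a discrete set of parameters. Suppose this holds for $k$. If $g(x_k(\vartheta))\equiv0$, nothing changes afterwards. Otherwise the zeros of this vector are isolated. The line that it spans extends analytically across them and remains orthogonal to $\mathcal K_k(\vartheta)$. Adding this line gives $\mathcal K_{k+1}(\vartheta)$, and the implicit function theorem gives $x_{k+1}(\vartheta)$.

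The minors are thus analytic in $\vartheta$, and so vanish identically. The true iterates up to index $K$ are continuous at the given $x_0$, so their minors vanish there too. ∎

## 3. Optimality analysis

**Assumption 3.1.** *The number $r$ of distinct eigenvalues of $H$ satisfies $r\ge3N+1$, where $N=4m^2$.*

Define the quadratic forms

$$q_i(g)=\tfrac12\,g^{\mathrm T}H^{i-1}g,\qquad i\ge0.$$

Let $\varphi$ be the convex conjugate of $f$. It is analytic near $0$ and satisfies $\nabla\varphi(g(x))=x$. We shall show that exactness forces its Taylor series to be a series in $q_0$ and $q_1$.

We first recall some facts about linear conjugate gradients [12]. Call $u\in\mathbb R^n$ *regular* if it has a nonzero component in every eigenspace of $H$. For regular $u$ and $j<r$, there is a unique polynomial $\pi_j$ of degree $j$ with $\pi_j(0)=1$ such that $u_j=\pi_j(H)u$ is orthogonal to $u,\dots,H^{j-1}u$. Denote its leading coefficient by $\theta_j\ne0$.

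The $u_j$ are the gradients generated by Algorithm 2.1 on $\frac12x^{\mathrm T}Hx$ when $g_0=u$. The number $\bar c_j=2q_0(u_j)$ is the minimum of $2q_0(\pi(H)u)$ over $\deg\pi\le j$, $\pi(0)=1$. Moreover,

$$\bar c_0>\dots>\bar c_{r-1}>0,\qquad u_j^{\mathrm T}H^{-1}u_k=\bar c_k\quad(j\le k). \tag{3.1}$$

We call $\mu_i=2q_i(u)$ the *moments* of $u$.

**Lemma 3.1.** *As $u$ ranges over the regular vectors, $(\mu_0,\dots,\mu_{r-1})$ ranges over an open set. The coefficients of $\pi_j$ are rational functions of $\mu_1,\dots,\mu_{2j}$. The number $q_i(u_j)$ is a rational function of $\mu_0,\dots,\mu_{2j+i}$, and*

$$\frac{\partial q_i(u_j)}{\partial\mu_{2j+i}}=\frac{\theta_j^2}{2},\qquad \frac{\partial \bar c_j}{\partial\mu_0}=1. \tag{3.2}$$

*Proof.* The first $r$ moments are obtained from the squared norms of the eigencomponents of $u$ by a nonsingular matrix of Vandermonde type. The orthogonality conditions are linear equations for $\pi_j$ with coefficients $\mu_1,\dots,\mu_{2j}$. Expanding $\pi_j^2$ gives the remaining statements. For $i=0$, the variation of $\pi_j$ contributes nothing to the derivative, by the minimum property. ∎

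The next lemma analyzes a first-order perturbation of a quadratic. Its proof reconstructs $u$ from a later gradient $u_p$. The same construction is used to recover a tridiagonal matrix from data at an interior point [10].

**Lemma 3.2.** *Let $p\ge2$ and $r\ge2p+3$. Let $P$ be a real homogeneous polynomial of degree $d\ge3$, and put*

$$\bar\omega_{jk}=u_j^{\mathrm T}\nabla P(u_k)-u_k^{\mathrm T}\nabla P(u_j).$$

*If*

$$\frac{\bar\omega_{0p}-\bar\omega_{1p}}{\bar c_p}=\frac{\bar\omega_{0,p+1}-\bar\omega_{1,p+1}}{\bar c_{p+1}} \tag{3.3}$$

*for all regular $u$, then $P$ is a polynomial in $q_0,\dots,q_{p-1}$.*

*Proof.* *Step 1: reduction to simple eigenvalues.* Choose one unit eigenvector for each eigenvalue. The restriction of $P$ to their span satisfies (3.3). Suppose that on every such span $P$ is a polynomial in $q_0,\dots,q_{p-1}$.

If one eigenvector is replaced, the two spans share $r-1$ eigenvectors. On the span of these, $(q_0,\dots,q_{p-1})$ still takes an open set of values. So the polynomial is the same for all spans, and the spans cover $\mathbb R^n$. We may therefore assume $n=r$ and $H=\operatorname{diag}(\lambda_1,\dots,\lambda_r)$.

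Both sides of (3.3) are rational in $u$. The identity thus extends to $u\in\mathbb C^r$, with orthogonality defined by the bilinear form $u^{\mathrm T}u'$. Put

$$\Delta_k=\det[\mu_{i+j+2}]_{0\le i,j<k},\qquad \Delta_k'=\det[\mu_{i+j}]_{0\le i,j\le k}.$$

The coefficients of $\pi_k$ have denominator $\Delta_k$, and $\bar c_k=\Delta'_k/\Delta_k$.

In the space of moments, the zero set of a Hankel determinant is irreducible. Indeed, the pairs consisting of a line and a Hankel matrix annihilating it form a vector bundle over projective space. The polynomial $\Delta_p$ involves a different set of variables from each of $\mu_1,\mu_2,\Delta_{p+1},\Delta'_{p+1}$, so it has no factor in common with them. The map $u\mapsto(\mu_0,\dots,\mu_{2p+2})$ is coordinatewise squaring followed by a linear surjection. Consequently

$$\mathcal B=\{u:\ \Delta_p=0,\ \ \mu_1\mu_2\Delta_{p+1}\Delta'_{p+1}=0\}$$

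has dimension at most $r-2$.

*Step 2: an estimate near the cone $\mathcal C=\{z\in\mathbb C^r:q_0(z)=0\}$.* Put

$$G_z(\tau)=\sum_{\alpha=1}^r\frac{z_\alpha^2}{\lambda_\alpha-\tau}.$$

The numerator of this rational function can be prescribed arbitrarily, and $G_z(0)=2q_0(z)$. Hence, at a generic point $z^0$ of the irreducible cone $\mathcal C$, all coordinates are nonzero and $G_{z^0}$ has $r-1$ simple zeros, one of which is $0$.

Choose any $p$ of these zeros, the first being $0$, and continue them holomorphically as $\tau_1(z),\dots,\tau_p(z)$. Define

$$\xi=\prod_{i=1}^p(H-\tau_iI)^{-1}z,\qquad \kappa=\prod_{i=1}^p(-\tau_i).$$

Near $z^0$, $\kappa$ is $q_0(z)$ times a nonvanishing holomorphic function.

The vectors $\zeta_i=(H-\tau_iI)^{-1}z$ lie in $\operatorname{span}\{\xi,\dots,H^{p-1}\xi\}$. They satisfy

$$\zeta_i^{\mathrm T}z=0,\qquad \zeta_i^{\mathrm T}\zeta_j=0\ \ (i\ne j),\qquad \zeta_i^{\mathrm T}\zeta_i=G_z'(\tau_i)\ne0,\qquad \zeta_i^{\mathrm T}H\zeta_j=\tau_j\zeta_i^{\mathrm T}\zeta_j.$$

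They therefore form a basis of that span, and

$$z^{\mathrm T}H^i\xi=0,\qquad 0\le i<p. \tag{3.4}$$

It also follows that $\Delta_p(\xi)=0$ exactly when $\tau_1=0$. Furthermore, $\xi$ determines $z$, as the component of $H^p\xi$ orthogonal to the span.

Thus $z\mapsto\xi$ maps a neighborhood of $z^0$ in $\mathcal C$, which has dimension $r-1$, injectively into $\{\Delta_p=0\}$. After an arbitrarily small change of $z^0$, we have $\xi(z^0)\notin\mathcal B$ for each of the finitely many choices of zeros.

For $z\notin\mathcal C$ near $z^0$, take $u=\kappa\xi$. By (3.4), $\pi_p=\prod_i(1-\lambda/\tau_i)$ and $u_p=z$. The vectors $u_0,u_1,u_{p+1}$ are $O(|\kappa|)$. The quotients $\bar c_p/\kappa$, $\bar c_{p+1}/\kappa^2$ and $\mu_1/\mu_2$ are bounded and bounded away from zero. Finally, $u_0-u_1=(\mu_1/\mu_2)\kappa H\xi$. Substitution in (3.3) gives

$$(H\xi)^{\mathrm T}\nabla P(z)=O(|q_0(z)|^{d-2}). \tag{3.5}$$

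*Step 3: removing powers of $q_0$.* Suppose that $P\notin\mathbb C[q_0,\dots,q_{p-1}]$. Write $P=Q+q_0^\nu P_1$, with homogeneous terms, $Q\in\mathbb C[q_0,\dots,q_{p-1}]$ and $\nu$ maximal. Then $P_1$ is not constant. By (3.4), the left side of (3.5) equals $q_0^\nu(H\xi)^{\mathrm T}\nabla P_1$.

Assume first that $\nu<d-2$. Then $(H\xi)^{\mathrm T}\nabla P_1=0$ at $z^0$, for every choice of $\tau_2,\dots,\tau_p$.

At $z^0$ we have $H\xi=\chi(H)\zeta$. Here $\zeta=\prod_\tau(H-\tau I)^{-1}z^0$, with the product over all $r-2$ nonzero zeros, and $\chi$ is the monic polynomial whose roots are the $r-1-p$ unused zeros. By Lagrange interpolation, these polynomials $\chi$ span all polynomials of degree less than $r-p$. So the vectors $H\xi$ span a space of dimension $r-p$. By (3.4), its orthogonal complement is spanned by $\nabla q_0,\dots,\nabla q_{p-1}$. Hence

$$\nabla P_1\in\operatorname{span}\{\nabla q_0,\dots,\nabla q_{p-1}\}\quad\text{on a dense subset of }\mathcal C.$$

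Let $b\in\mathbb C^r$ satisfy $\sum_\alpha b_\alpha\lambda_\alpha^{i-1}=0$ for $0\le i<p$. Then $\sum_\alpha b_\alpha z_\alpha^{-1}\partial_\alpha$ annihilates $P_1$ on $\mathcal C$. This operator commutes with sign changes of the coordinates. So it also annihilates on $\mathcal C$ each component $P_2$ of $P_1$ that has a fixed parity in every coordinate.

In the variables $w_\alpha=z_\alpha^2$, the $q_i$ are linear, $\mathcal C$ is a hyperplane, and the operator is twice the derivative in the direction $b$. There are two kinds of component.

- If $P_2$ is odd in $z_\alpha$, then $P_2^2$ is a polynomial in $w$ that vanishes at $w_\alpha=0$. Choosing $b$ with $b_\alpha\ne0$ shows that $P_2=0$ on $\mathcal C$.
- The component that is even in all coordinates is a polynomial in $w$, constant on $\mathcal C$ in every direction $b$. It therefore agrees on $\mathcal C$ with a polynomial in $q_1,\dots,q_{p-1}$.

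Thus $P_1$ differs from such a polynomial by a multiple of $q_0$. This contradicts the maximality of $\nu$.

*Step 4: the remaining case.* If $\nu\ge d-2$, then $d-2\nu\ge1$ forces $d=3$ and $P(g)=q_0(g)\,\ell^{\mathrm T}g$ with $\ell\ne0$. By (3.1),

$$\bar\omega_{0k}-\bar\omega_{1k}=-\tfrac12\bar c_k\,\ell^{\mathrm T}(u_0-u_1)-\tfrac12(\bar c_0-\bar c_1)\,\ell^{\mathrm T}u_k.$$

So (3.3) becomes $\bar c_{p+1}\ell^{\mathrm T}u_p=\bar c_p\ell^{\mathrm T}u_{p+1}$. Choose $\alpha$ with $\ell_\alpha\ne0$, and change the sign of the corresponding coordinate of $u$. This gives

$$\bar c_{p+1}\pi_p(\lambda_\alpha)=\bar c_p\pi_{p+1}(\lambda_\alpha).$$

Differentiating with respect to $\mu_0$ shows that $\pi_p(\lambda_\alpha)=\pi_{p+1}(\lambda_\alpha)$. As $\bar c_p\ne\bar c_{p+1}$, both values are zero. This is impossible for consecutive orthogonal polynomials.

Hence $P\in\mathbb C[q_0,\dots,q_{p-1}]$, and taking real parts finishes the proof. ∎

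We now expand Algorithm 2.1 near the minimizer. Let $P$ be the lowest homogeneous term of $\varphi$ that is not a polynomial in $q_0,\dots,q_N$, and let its degree be $E+2$. If there is no such term, put $E=\infty$.

The terms of degree less than $E+2$ form a formal series $\Phi(q_0,\dots,q_N)=q_0+\cdots$. It is unique, because these forms are algebraically independent by Lemma 3.1. Regard $\Phi_i=\partial\Phi/\partial q_i$ as a series in $g$. For $i\ge1$, let $e_i\in[2,\infty]$ be its lowest degree in $g$. We call real numbers $\sigma>0$, $\delta\ge0$ *admissible* if

$$e_1\ge\sigma,\qquad e_i\ge\delta+\sigma i\quad(2\le i\le N). \tag{3.6}$$

Fix a regular $u$, and start Algorithm 2.1 at the point whose gradient is $tu$. In Lemmas 3.3–3.5 we write its iterates and gradients as $tx_j$ and $tg_j$. The relations (2.1) and (2.2) hold for these rescaled vectors.

The function $t^{-2}f(tx)$ extends analytically to $t=0$ as $\frac12x^{\mathrm T}Hx$. By the implicit function theorem, $x_j$ and $g_j$ are analytic in $t$ for $j\le N+2$, with values $H^{-1}u_j$ and $u_j$ at $t=0$.

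We work with formal power series in $t$. The lowest exponent of a series $F$ is $\operatorname{ord}F$. Its coefficient of $t^e$ is $\langle F\rangle_e$, taken as zero when $e$ is not a nonnegative integer.

Put $a_j=\Phi_0(tg_j)$ and $\varepsilon_{ij}=\Phi_i(tg_j)/a_j$, so that $a_j=1+O(t)$ and $\varepsilon_{0j}=1$. The identity $x=\nabla\varphi(g)$ becomes

$$\frac{x_j}{a_j}=\sum_{i=0}^N\varepsilon_{ij}H^{i-1}g_j+R_j,\qquad R_j=t^E\nabla P(u_j)+O(t^{E+1}), \tag{3.7}$$

with $R_j=0$ if $E=\infty$. By (2.1) and the symmetry of $H$, for $j\le k$,

$$g_j^{\mathrm T}x_k=a_k\Big(\frac{c_k}{a_j}+\omega_{jk}\Big), \tag{3.8}$$

where

$$\omega_{jk}=\sum_{i=2}^N(\varepsilon_{ik}-\varepsilon_{ij})\,g_k^{\mathrm T}H^{i-1}g_j+g_j^{\mathrm T}R_k-g_k^{\mathrm T}R_j. \tag{3.9}$$

The next lemma bounds these quantities in terms of the distance $k-j$.

**Lemma 3.3.** *Let $\sigma,\delta$ be admissible, and put $T^i_{jk}=g_k^{\mathrm T}H^ig_j/\|g_k\|^2$. For $0\le j\le k\le N+2$ and $i\ge0$,*

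$$\operatorname{ord}T^i_{jk}\ge\min\{\sigma(k-j-i),E\}. \tag{3.10}$$

*Consequently the sum over $i$ in (3.9) has order at least $\min\{\delta+\sigma(k-j+1),E+1\}$, and*

$$\operatorname{ord}\omega_{jk}\ge\min\{\delta+\sigma(k-j+1),E\}. \tag{3.11}$$

*Proof.* Let $j<k$. The steps $s_0,\dots,s_j$ span the same space as $g_0,\dots,g_j$. Hence $g_j=\sum_{l\le j+1}\eta_{lj}x_l/a_l$. The $\eta_{lj}$ are power series, since the $x_l$ are independent at $t=0$. By (3.7),

$$T^{i+1}_{jk}=\sum_{l\le j+1}\sum_{h=0}^N\eta_{lj}\,\varepsilon_{hl}\,T^{i+h}_{lk}+O(t^E). \tag{3.12}$$

Fix $k$, and suppose that (3.10) fails. It can fail only for finitely many pairs $(j,i)$, all with $j<k$ and $i\ge1$. Choose a failing pair for which $\operatorname{ord}T^i_{jk}-\sigma(k-j-i)$ is least. Among these, choose one with the largest $j$.

Express $T^i_{jk}$ by (3.12), and use $\operatorname{ord}\varepsilon_{hl}\ge\sigma h$. Every term on the right has order greater than $\operatorname{ord}T^i_{jk}$, for the following reasons.

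- A term whose factor $T$ satisfies (3.10) has order at least $\min\{\sigma(k-j-i),E\}$. So does the remainder.
- For a failing factor with $l\le j$, the first choice gives a gain of at least $\sigma$.
- For a failing factor with $l=j+1$, the choice of the largest $j$ gives a strict gain.

This contradiction proves (3.10). The other assertions follow from (3.6) and $e_i\ge2$. ∎

Now suppose that the window is exact on a set of positive measure, and apply Lemma 2.2 with $K=N+2$. At $t=0$ we have $g_j^{\mathrm T}x_k=\bar c_{\max(j,k)}$. The matrix $[\bar c_{\max(j,k)}]_{1\le j,k\le m}$ is nonsingular by (3.1).

We may therefore take $v_0=1$. The other coefficients are determined by the equation $k=m+1$ in Case I, and by the equations $k=1,\dots,m$ in Case II. They are analytic in $t$, and $(v_0,\dots,v_m)=(1,-1,0,\dots,0)$ at $t=0$.

Put $\gamma=\sum_jv_j/a_j$. By (2.1) and (3.8), equation (2.2) reads

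$$\gamma c_k+\sum_{j<k}v_j\omega_{jk}+\sum_{j>k}v_j\Big(\frac{c_j}{a_k}-\frac{c_k}{a_j}\Big)=0, \tag{3.13}$$

where $j$ is restricted to $0,\dots,m$.

**Lemma 3.4.** *Suppose that the window is exact on a set of positive measure. For all admissible $\sigma,\delta$,*

$$\operatorname{ord}v_j\ge\min\{\delta+\sigma(j-1),E\}\quad(2\le j\le m),\qquad \operatorname{ord}\gamma\ge\min\{\delta+\sigma(N+2),E\}, \tag{3.14}$$

*and*

$$E\ge\delta+\sigma(N+1). \tag{3.15}$$

*Proof.* In Case I, (3.14) follows from (3.11) and equation (3.13) with $k=N+2$.

In Case II, regard $v_2,\dots,v_m,\gamma$ as unknowns with indices $2,\dots,m,N+3$. The unknown with index $k+1$ occurs in equation $k$ with a coefficient of order zero. If (3.14) fails, choose a failing unknown, of index $k+1$ say, whose order minus $(\delta+\sigma k)$ is least. Among these, choose the smallest index.

As in Lemma 3.3, all other terms of equation $k$ then have larger order. Terms involving $v_0$, $v_1$ or an unknown satisfying (3.14) have order at least $\min\{\delta+\sigma k,E\}$. Failing unknowns of larger index gain at least $\sigma$. For a failing $v_j$ with $j<k$, the term $v_j\omega_{jk}$ gains strictly, by (3.11) and the choice of the smallest index. This is a contradiction, so (3.14) holds.

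Suppose now that $E<\delta+\sigma(N+1)$, and let $k=N+1$ or $N+2$. By (3.11) and (3.14), $v_j\omega_{jk}$ has order greater than $E$ for $j\ge2$. For $j=0,1$, Lemma 3.3 gives $\omega_{jk}=t^E\bar\omega_{jk}+O(t^{E+1})$. The coefficient of $t^E$ in (3.13) therefore gives

$$\langle\gamma\rangle_E\,\bar c_k+\bar\omega_{0k}-\bar\omega_{1k}=0.$$

So (3.3) holds with $p=N+1$ for every regular $u$. Since $r\ge3N+1\ge2p+3$, Lemma 3.2 shows that $P$ is a polynomial in $q_0,\dots,q_N$. This contradicts the definition of $P$. ∎

It remains to exclude $q_2,\dots,q_N$. These are the nonlinearities that a long recurrence can absorb at low orders. We show that they force a certain nonzero polynomial of degree at most $N$ to have a zero of order $N+1$.

**Lemma 3.5.** *If the window is exact on a set of positive measure, then $\Phi_i=0$ for $2\le i\le N$.*

*Proof.* Suppose not, and take the admissible pair

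$$\sigma=\min_{i\ge1}\frac{e_i}{i},\qquad \delta=\min_{i\ge2}(e_i-\sigma i).$$

For $i\ge1$, let $F_i$ be the homogeneous part of $\Phi_i$ of degree $\sigma i$ in $g$. For $i\ge2$, let $Q_i$ be its part of degree $\delta+\sigma i$. The set $I=\{i:Q_i\ne0\}$ is nonempty. If $\delta=0$, then $F_i=Q_i$ for $i\ge2$. If $\delta>0$, then $F_1\ne0$ and all other $F_i$ vanish.

Both $F_i$ and $Q_i$ involve only $q_0,\dots,q_i$. Indeed, if $Q_i$ involved $q_h$ with $h>i$, so would the part of $\Phi$ of degree $\delta+\sigma i+2$. This would give $e_h\le\delta+\sigma i$, contrary to (3.6). The argument for $F_i$ is the same.

*Step 1: the leading coefficients.* Put $F_0=1$ and

$$\rho_j(\lambda)=\sum_{h=0}^NF_h(u_j)\lambda^h,\qquad \psi_j(\lambda)=\frac{\lambda^j}{\rho_1(\lambda)\cdots\rho_j(\lambda)}.$$

Every power series $W(\lambda)$ has a unique expansion

$$W=\sum_{k=0}^N[W]_k\psi_k+O(\lambda^{N+1}).$$

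Since $\lambda\psi_j=\rho_{j+1}\psi_{j+1}$,

$$[\lambda^{i+1}\psi_j]_k=\sum_hF_h(u_{j+1})\,[\lambda^{i+h}\psi_{j+1}]_k. \tag{3.16}$$

For $j<k\le N$, take the coefficient of $t^{\sigma(k-j-i-1)}$ in (3.12). By (3.10) and (3.15), only $l=j+1$ contributes. Comparing leading coefficients in $Hu_j=\sum_l\eta_{lj}(0)u_l$ gives $\eta_{j+1,j}(0)=\theta_j/\theta_{j+1}$. Up to this factor, we obtain the recurrence (3.16). Downward induction on $j$, starting from the evident cases $j=k$ and $i=0$, yields

$$\langle T^i_{jk}\rangle_{\sigma(k-j-i)}=\frac{\theta_j}{\theta_k}[\lambda^i\psi_j]_k.$$

Hence, for $1\le j<k\le N$,

$$\Gamma_{jk}:=\langle\omega_{jk}\rangle_{\delta+\sigma(k-j+1)}=\|u_k\|^2\frac{\theta_j}{\theta_k}\sum_{i=2}^{k-j+1}\big(Q_i(u_k)-Q_i(u_j)\big)[\lambda^{i-1}\psi_j]_k. \tag{3.17}$$

Put $\bar v_j=\langle v_j\rangle_{\sigma(j-1)}$ for $1\le j\le m$. Then $\bar v_1=-1$. The other $\bar v_j$ vanish in Case I, and also whenever $\delta>0$. In Case II with $\delta=0$, the coefficient of $t^{\sigma k}$ in (3.13) determines them through

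$$(\bar c_k-\bar c_{k+1})\bar v_{k+1}=\sum_{1\le j<k}\bar v_j\Gamma_{jk},\qquad 1\le k<m. \tag{3.18}$$

Let $V=\sum_{j=1}^m\bar v_j\theta_j\psi_j$. For $m<k\le N$, the coefficient of $t^{\delta+\sigma k}$ in (3.13) is $\sum_{j=1}^m\bar v_j\Gamma_{jk}$. The terms with $\gamma$ and $v_0$ have higher order. Thus

$$\sum_{i=2}^kQ_i(u_k)\,[\lambda^{i-1}V]_k=\sum_{j=1}^m\bar v_j\theta_j\sum_{i=2}^{k-j+1}Q_i(u_j)\,[\lambda^{i-1}\psi_j]_k. \tag{3.19}$$

*Step 2: varying the last gradient.* Let $2m+1\le k\le N$. We claim that everything in (3.19), except the factors $Q_i(u_k)$, depends only on $\mu_0,\dots,\mu_{2k-1}$. There are three kinds of factor to check, using Lemma 3.1.

- By (3.16), $[\lambda^i\psi_j]_k$ is a polynomial in the numbers $F_h(u_l)$ with $h\ge1$ and $l+h\le k$. These involve moments of index at most $2l+h\le2k-1$.
- The numbers $Q_i(u_j)$ on the right involve moments of index at most $2j+i\le k+m+1\le2k-1$.
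- By (3.17) and (3.18), the numbers $\bar v_j\theta_j$ involve moments of index at most $3m\le2k-1$.

Keep $\mu_0,\dots,\mu_{2k-1}$ fixed and vary $\mu_{2k},\dots,\mu_{3k}$. This is possible because $r\ge3k+1$. By (3.2), the map from these moments to $(q_0(u_k),\dots,q_k(u_k))$ has a nonsingular triangular Jacobian.

So the polynomial $\sum_i[\lambda^{i-1}V]_k\,Q_i$ in $q_0,\dots,q_k$ is constant on an open set. The nonzero $Q_i$ are homogeneous of distinct positive degrees. It follows that

$$[\lambda^{i-1}V]_k=0\qquad\text{for } i\in I,\quad 2m+1\le k\le N. \tag{3.20}$$

For $i>k$ this holds trivially, since $\lambda^{i-1}V=O(\lambda^i)$.

*Step 3: counting degrees.* We have $[\lambda^{i-1}V]_i=-\theta_1\ne0$. So (3.20) implies $I\subset\{2,\dots,2m\}$.

Let $D=\max\{h:F_h\ne0\}$. Either $2\le D\le2m$, or $D=1$ and $V=-\theta_1\psi_1$. By (3.2), each of $F_D(u_1),\dots,F_D(u_{2m})$ is a nonzero rational function of the moments. Choose a regular $u$ at which none of them vanishes. Then $\rho_1,\dots,\rho_{2m}$ all have degree $D$.

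Take $i\in I$, and consider the polynomial

$$\Pi=\rho_1\cdots\rho_{2m}\Big(\lambda^{i-1}V-\sum_{k=i}^{2m}[\lambda^{i-1}V]_k\,\psi_k\Big).$$

By (3.20), it is divisible by $\lambda^{N+1}$.

On the other hand, the term of $V$ with $j=1$ contributes a polynomial of degree exactly $i+D(2m-1)$. Terms with $j\ge2$ occur only if $D\ge2$, and their degrees are smaller by at least $(j-1)(D-1)$. The term with $\psi_k$ has degree at most

$$k+D(2m-k)\le i+D(2m-i)<i+D(2m-1).$$

Therefore $\Pi\ne0$ and $\deg\Pi=i+D(2m-1)\le4m^2=N$. This is a contradiction. ∎

We can now prove the main result.

**Theorem 3.1.** *Let $m\ge1$, and let the window be either $(1,m)$ or $(m,0)$. Suppose that Assumption 2.1 holds and that $H=\nabla^2f(x^*)$ has more than $12m^2$ distinct eigenvalues. Then the following statements are equivalent.*

(i) *The window is exact on a set of starting points of positive measure.*

(ii) *The two-term window $(1,0)$ is exact at every starting point in $\Omega$.*

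(iii) *$x-x^*\in\operatorname{span}\{g(x),H^{-1}g(x)\}$ for every $x\in\Omega$.*

*Proof.* Lemma 2.1 shows that (iii) implies (ii), and (ii) clearly implies (i).

Assume (i). By Lemma 3.5, $\Phi$ involves only $q_0$ and $q_1$. Then $\sigma=1$ is admissible with every $\delta\ge0$, so (3.15) gives $E=\infty$. The whole Taylor series of $\nabla\varphi(g)$ is therefore $\Phi_0H^{-1}g+\Phi_1g$. By analyticity,

$$x\wedge g(x)\wedge H^{-1}g(x)=0 \tag{3.21}$$

near $0$, and hence on $\Omega$. This proves (iii) wherever $g(x)$ and $H^{-1}g(x)$ are independent. At $x=0$ there is nothing to prove.

Suppose finally that $H^{-1}g(x)=\beta g(x)\ne0$. The gradient map is locally invertible, so we may differentiate (3.21) with respect to $g$ in any direction $w$. This gives

$$x\wedge g(x)\wedge(H^{-1}-\beta I)w=0.$$

The matrix $H^{-1}-\beta I$ has rank at least $r-1\ge3$. Hence $x$ is parallel to $g(x)$. ∎

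Taking the windows $(1,1)$ and $(2,0)$ settles the question for the three-term subspaces discussed in Section 1.

**Corollary 3.1.** *Suppose that Assumption 2.1 holds, that $H$ has at least $13$ distinct eigenvalues, and that (1.4) fails. Then, for almost every $x_0$, no method with $d_{k+1}\in\operatorname{span}\{g_{k+1},s_k,y_k\}$ generates the iterates (1.3). If $H$ has at least $49$ distinct eigenvalues, the same holds for $\operatorname{span}\{g_{k+1},s_k,s_{k-1}\}$.*

## 4. Examples

Condition (1.4) holds for nonlinear scalings of a quadratic $\frac12x^{\mathrm T}Ax$, since then $x=a(x)A^{-1}g(x)$. It also holds for their Moreau envelopes with parameter $\tau$. For these, $x=a(x)A^{-1}g(x)+\tau g(x)$ and $H^{-1}=a(0)A^{-1}+\tau I$.

**Remark 4.1.** Additional terms can improve the approximation to (1.3) without making it exact. Let $f$ be the local conjugate of $\varphi=q_0+q_2^2$, with $H$ satisfying Assumption 3.1. Then (1.4) fails, while $E=\infty$ and $(\sigma,\delta)=(1,0)$ is admissible. Take $g_0=tu$ with $u$ regular, and $k\le N+1$. By (3.8) and (3.11), the angle between $s_k$ and the subspace of the window $(1,m)$ is $O(t^{m+1})$.

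The windows with $m_s\ge1$ that Theorem 3.1 does not cover are exactly those containing $(2,1)$. For them the conclusion is false, however many eigenvalues $H$ has. A conic function [7] shows this.

**Proposition 4.1.** *Let $H$ be symmetric positive definite with $r\ge3$ distinct eigenvalues, and let $\ell$ be an eigenvector for the smallest one. On a sufficiently small level neighborhood of $0$, the function*

$$f(x)=\frac{x^{\mathrm T}Hx}{2(1-\ell^{\mathrm T}x)^2}$$

*satisfies Assumption 2.1 and violates (1.4). Nevertheless, the window $(2,1)$ is exact on a nonempty open set.*

*Proof.* The Hessian at $0$ is $H$, which gives Assumption 2.1 locally. With $\beta=1-\ell^{\mathrm T}x$, we have

$$g(x)=\frac{Hx}{\beta^2}+\frac{2f(x)}{\beta}\,\ell.$$

For $x\ne0$, the vectors $x,g(x),H^{-1}g(x)$ thus span the same space as $x,\ell,Hx$. This space is three-dimensional for generic $x$, so (1.4) fails.

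Write $f_k,\beta_k$ for the values at $x_k$. For $j\le k$, (2.1) gives $x_j^{\mathrm T}Hx_k=2f_k\beta_j\beta_k$. Consequently

$$g_j^{\mathrm T}s_k=\frac2{\beta_j}\,(1,\ f_j)\,z_k,\qquad z_k=\begin{pmatrix}\beta_{k+1}f_{k+1}-\beta_kf_k\\ \ell^{\mathrm T}s_k\end{pmatrix}.$$

If $z_{k-1}$ and $z_{k-2}$ are independent, write $z_k=bz_{k-1}+b'z_{k-2}$. Then $s_k-bs_{k-1}-b's_{k-2}$ is orthogonal to $g_0,\dots,g_{k-2}$. It therefore lies in $\operatorname{span}\{g_k,y_{k-1}\}$, and $s_k\in S_k$.

The iterates stay in the span of $\ell$ and the eigencomponents of $x_0$, so $x_{r+1}=0$. It remains to check that $z_{j-1}$ and $z_j$ are independent for $1\le j\le r-1$.

Take $g_0=tu$ with $u$ regular and $\ell^{\mathrm T}u\ne0$. The steps for the quadratic are $(\bar c_{k+1}-\bar c_k)\sum_{i\le k}u_i/\|u_i\|^2$, where $\bar c_r=0$. Hence

$$\det(z_{j-1},z_j)=\frac{t^3}{2}(\bar c_j-\bar c_{j-1})(\bar c_{j+1}-\bar c_j)\frac{\ell^{\mathrm T}u_j}{\|u_j\|^2}+O(t^4).$$

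All zeros of $\pi_j$ exceed the smallest eigenvalue of $H$, so $\ell^{\mathrm T}u_j\ne0$. These finitely many determinants are therefore nonzero for small $t\ne0$. They remain nonzero at nearby starting points. ∎

## 5. Conclusion

We have characterized the functions on which the windows $(1,m)$ and $(m,0)$ generate optimal iterates, under Assumption 2.1 and with more than $12m^2$ distinct Hessian eigenvalues at the minimizer. The answer is (1.4), and it does not depend on $m$. In particular, the third term $y_k$ of [1, 5] makes the method optimal on no additional function of this kind. The smallest window that does is the four-dimensional one, $\operatorname{span}\{g_{k+1},s_k,s_{k-1},y_k\}$, which is the sum of the subspaces of [5] and [16].

Some lower bound on the number of eigenvalues is necessary, since both windows are always exact when $n\le m+1$. We do not claim that $12m^2$ is the best bound. The theorem concerns optimality at every iteration, and gives no comparison of convergence rates. Characterizing the functions for windows with $m_s\ge2$ and $m_y\ge1$, in a fixed inner product, is left open.
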